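# A Telescoping Proof for Adaptive Mixtures of Probabilistic Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Singer's theorem that an online mixture of suffix tree transducers predicts nearly as well as every subtree of a possibly infinite tree. The proof follows one product of node weights, attached to the competing subtree. Its change in a single step telescopes along the input path, and the loss bound holds because the product never exceeds one. The argument needs no sum over subtrees, no induction on their structure, and no result on prediction with expert advice.

## 1 Introduction

Choosing how much context to use is a basic problem in sequence prediction. Mixture methods avoid the choice by weighting all the prunings of one large tree, as in [11] for compression and in [3] for decision trees. Singer [8] gave such an algorithm for probabilistic transducers. His main theorem bounds its running time and shows that its logarithmic loss exceeds that of any subtree $T'$ by at most $-\log P_0(T')$, where $P_0$ is the prior. The route indicated in [8] identifies the algorithm with a Bayes mixture over all subtrees and then applies the technique of [1]. A shorter route, found in [9] and in a general form in [5], proves a regret bound at each node and combines these bounds by induction on the tree.

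In this paper we obtain the theorem directly from the update rule, by one cancellation. The proof covers infinite trees, zero output probabilities, and inputs that run out before reaching a leaf. The product we follow is not new: it is the known product form of the posterior over trees [4, 6, 7] (see also [2]). Cancellation of normalizing factors along a path is also familiar, from that literature and from weight pushing [10]. Our contribution is to use this product as a potential, so that one never has to show that it is a posterior, or even that it is normalized. Sections 2 and 3 contain the whole proof and rely on no outside result.

## 2 Suffix Tree Transducers and Their Subtrees

Fix finite alphabets $\Sigma_{in}$ and $\Sigma_{out}$. A *suffix tree transducer* $T$ is a finite or infinite tree whose nodes are strings over $\Sigma_{in}$. Its root is the empty string $e$, and an internal node $s$ has the children $\sigma s$ for all $\sigma\in\Sigma_{in}$. Each node $s$ carries a probability distribution $\gamma_s$ on $\Sigma_{out}$. A *subtree* $T'$ is grown from the root by keeping, at each node reached, either all of its children or none.

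Let $I(T')$ be the set of internal nodes of $T'$. Let $C(T')$ be the set of its *cut nodes*, the leaves of $T'$ that are internal in $T$. For a fixed $\alpha\in(0,1)$, the prior weight of $T'$ is

$$P_0(T')=(1-\alpha)^{|I(T')|}\,\alpha^{|C(T')|},$$

which is zero when $T'$ is infinite.

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be input-output pairs. The *path* at step $t$ consists of the suffixes of $x_1\cdots x_t$ that are nodes of $T$:

$$s_0=e,\quad s_1=x_t,\quad s_2=x_{t-1}x_t,\quad\ldots,\quad s_d .$$

It ends at a leaf of $T$ or where the input runs out, so $d\le t$. A subtree $T'$ contains an initial part $s_0,\ldots,s_k$ of the path. The nodes $s_0,\ldots,s_{k-1}$ are internal in $T'$, and $s_k$ is a cut node if $k<d$. The subtree predicts with $s_k$, so its prediction and its loss are

$$P(y_t|T')=\gamma_{s_k}(y_t),\qquad Loss_n(T')=-\sum_{t=1}^n\log P(y_t|T').$$

## 3 Analysis of the Online Algorithm

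We first recall the algorithm of [8]. Every internal node $s$ of $T$ holds a weight $q_t(s)\in[0,1]$, with $q_0(s)=\alpha$. At step $t$, write $g_j=\gamma_{s_j}(y_t)$. The algorithm mixes these values from the end of the path up to the root,¹

$$m_d=g_d,\qquad m_j=q_{t-1}(s_j)\,g_j+\bigl(1-q_{t-1}(s_j)\bigr)\,m_{j+1}\quad(j<d). \tag{1}$$

It gives $y_t$ the probability $\bar\gamma_e(y_t)=m_0$, and its loss is $Loss_n^{mix}=-\sum_{t=1}^n\log\bar\gamma_e(y_t)$.

Then, for each $j<d$, it adds $\log g_j-\log m_{j+1}$ to the log-odds $\log\frac{q}{1-q}$ of the node $s_j$. No other weight changes. In other words, $q_t(s_j)$ and $1-q_t(s_j)$ are made proportional to the two terms of $m_j$ in (1). Hence, for $j<d$,²

$$m_j\,q_t(s_j)=q_{t-1}(s_j)\,g_j, \tag{2}$$

$$m_j\,\bigl(1-q_t(s_j)\bigr)=\bigl(1-q_{t-1}(s_j)\bigr)\,m_{j+1}. \tag{3}$$

For a finite subtree $T'$, put the current weights in place of $\alpha$ in the formula for the prior:

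$$W_t(T')=\prod_{s\in I(T')}\bigl(1-q_t(s)\bigr)\prod_{s\in C(T')}q_t(s).$$

Thus $W_0(T')=P_0(T')$ and $0\le W_t(T')\le1$. By (2) and (3), one step multiplies this product by

$$\frac{m_1}{m_0}\cdot\frac{m_2}{m_1}\cdots\frac{m_k}{m_{k-1}}\cdot\frac{g_k}{m_k}=\frac{g_k}{m_0}.$$

The lemma carries out this cancellation without division, so that zero probabilities need no separate treatment.

**Lemma 1** *For every finite subtree $T'$ and every step $t$,*

$$\bar\gamma_e(y_t)\,W_t(T')=P(y_t|T')\,W_{t-1}(T').$$

**Proof.** Only the factors of $s_0,\ldots,s_k$ can change at step $t$. Let $f$ and $f'$ be the factor of $s_k$ before and after the step, both equal to $1$ if $s_k$ is a leaf of $T$. Then $m_kf'=fg_k$. For $k<d$ this is (2), and for $k=d$ we have $m_k=g_k$ and $f'=f$. Applying (3) for $j=0,\ldots,k-1$ in turn therefore gives

$$m_0\,f'\prod_{j<k}\bigl(1-q_t(s_j)\bigr)
= m_k\,f'\prod_{j<k}\bigl(1-q_{t-1}(s_j)\bigr)
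= g_k\,f\prod_{j<k}\bigl(1-q_{t-1}(s_j)\bigr).$$

Multiply by the factors of the remaining nodes of $T'$. ∎

**Theorem 1 (Singer [8])** *For every finite or infinite suffix tree transducer $T$, every sequence of $n$ input-output pairs, and every subtree $T'$ of $T$,*

$$Loss_n^{mix}\le Loss_n(T')-\log P_0(T').$$

*The algorithm takes time $O(Dn)$ if $T$ has finite depth $D\ge1$, and time $O(n^2)$ for any $T$.*

**Proof.** If $T'$ is infinite, the right side is $+\infty$. Otherwise, Lemma 1 for $t=n,\ldots,1$ gives

$$W_n(T')\prod_{t=1}^n\bar\gamma_e(y_t)=P_0(T')\prod_{t=1}^nP(y_t|T'). \tag{4}$$

Use $W_n(T')\le1$ and take negative logarithms.

For the running time, store a node only when it is first visited, giving it weight $\alpha$. Step $t$ performs a constant number of arithmetic operations and lookups at each of the $d+1$ nodes of its path. Since $d\le D$ and $d\le t$, summing over $t$ gives both bounds. ∎

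For example, let $\Sigma_{in}=\{0,1\}$, and let the internal nodes of $T$ be $e$ and $0$, each with current weight $\frac12$. The three subtrees, of depths $0,1,2$, have products $\frac12,\frac14,\frac14$. Suppose the path is $e,0,10$ and $(g_0,g_1,g_2)=(\frac14,\frac12,1)$. Then $(m_0,m_1,m_2)=(\frac12,\frac34,1)$, and the new weights are $q(e)=\frac14$ and $q(0)=\frac13$. The products become $\frac14,\frac14,\frac12$. They have been multiplied by $\frac12,1,2$, which are the three ratios $g_k/m_0$.

## 4 Estimated Parameters

Lemma 1 involves the output distributions only through their values at the current step. The proof is therefore unchanged when each $\gamma_s$ is replaced by an online estimate, with $Loss_n(T')$ computed from the same estimates. This is the form of the theorem needed for the two estimation schemes in Section 4 of [8].

The initial weights enter only through the equality $W_0=P_0$. The proof thus also covers a separate prior $\alpha_s$ at each node, with $P_0(T')=\prod_{s\in I(T')}(1-\alpha_s)\prod_{s\in C(T')}\alpha_s$ for finite $T'$.

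## 5 Application and Comparison

In [8] the theorem is preceded by a lemma stating that the algorithm computes the Bayes mixture. We have not used that statement, and it now follows as a consequence. In particular, Theorem 1 holds whether the mixture is defined by the recursion (1) or by averaging over subtrees.

**Corollary 1** *Let $T$ be finite, and suppose that some subtree has finite loss on the first $t-1$ pairs. Then $W_{t-1}$ is the posterior distribution over subtrees given these pairs, and*

$$\bar\gamma_e(y_t)=\sum_{T'}P(y_t|T')\,W_{t-1}(T').$$

**Proof.** Grow a random subtree from the root, stopping at each internal node $s$ of $T$ independently with probability $q_i(s)$. The outcome is $T'$ with probability $W_i(T')$, so $\sum_{T'}W_i(T')=1$ for every $i$. Summing Lemma 1 over $T'$ gives the displayed formula. Now take $n=t-1$ in (4). The product of predictions on its left side does not depend on $T'$ and is positive by the hypothesis. So $W_{t-1}$ is proportional to prior times likelihood. ∎

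For infinite $T$, the prior of [8] is the law of this random subtree with stopping probability $\alpha$. During the first $n$ steps, neither the algorithm nor any subtree looks below depth $n$. Corollary 1, applied to $T$ truncated at depth $n$, therefore identifies the algorithm with the Bayes mixture in this case too.

We close by comparing Section 3 with the two earlier routes.

The *summation* route [11, 3, 8] shows by structural induction that a sum over all subtrees factors through the nodes. It then matches the online weights with ratios of these sums, and finally discards every term but one. Section 3 considers only one subtree, so the first two steps disappear and the third becomes the inequality $W_n\le1$.

The *local* route [9, 5] is the shortest earlier one that we know. Specialized to this algorithm, it introduces at every node the cumulative losses $\ell(s)$ of $\gamma_s$ and $L(s)$ of the mixture at $s$, over the steps that visit $s$. It then has three stages:

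1. Prove a regret bound for two experts, and split the visits to $s$ among its children, to obtain
$$L(s)\le\min\Bigl\{\ell(s)-\log\alpha,\ \sum_\sigma L(\sigma s)-\log(1-\alpha)\Bigr\}.$$
2. Combine these inequalities by induction on $T'$.
3. Regroup the losses at the leaves into $Loss_n(T')$.

Steps at which the input runs out at an internal node add a further term, which must be carried through all three stages. The two-expert bound alone needs a telescoping over time, like the one that gives (4). In our proof that telescoping finishes the argument, and the cancellation in Lemma 1 replaces the cumulative node losses, the induction and the regrouping. The local route has the advantage of handling other loss functions and other learners at the nodes, which we do not treat.

Finally, our proof uses only one inequality, so it also gives the exact slack in the theorem. Whenever $T'$ and its loss are finite, (4) reads

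$$Loss_n^{mix}=Loss_n(T')-\log P_0(T')+\log W_n(T').$$

## Footnotes

¹ The recursion displayed in [8] has a leaf of $T$ as its base case, and the text there also ends the update at the beginning of the input. The rule $m_d=g_d$ covers both cases. It agrees with the model, since every subtree containing $s_d$ predicts $g_d$.

² Zero probabilities are handled by allowing log-odds of $\pm\infty$. The logarithmic update is then undefined exactly when $m_j=0$. In that case both terms of $m_j$ in (1) vanish, so (2) and (3) hold whichever value in $[0,1]$ is given to $q_t(s_j)$.
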